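# Boosting Randomized Gossip to the Chebyshev Rate via Multi-Rate Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning saves messages by letting each client contact a few random neighbors, and it saves rounds by extrapolating between aggregations. The two devices interfere, because extrapolation amplifies the noise of random links. With all links active, momentum cuts the averaging time from $1/g$ to $1/\sqrt g$, where $g$ is the spectral gap. With random links, the known guarantees lose up to the square root of the degree. We remove this loss with TriGossip, a method with momentum on three time scales. On every connected graph, one uniformly random call per client and round attains the Chebyshev rate of the fully active network, up to an absolute constant. In particular, $m$ clients can always average with $O(m^2\log(m/\varepsilon))$ random pairwise exchanges, where the previous accelerated bound was of order $m^{5/2}$. We show that the rate is unimprovable in general and that a single shared momentum cannot reach it. For every i.i.d. law of symmetric mixing matrices, we also determine the best rate of stationary extrapolation up to logarithmic factors.

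## I. Introduction

In Decentralized Federated Learning (DFL), clients replace server aggregation by exchanges with their neighbors. Contacting every neighbor is expensive, so links are often drawn at random, as in randomized gossip [2].

Li et al. [1] combine such mixing with Catalyst acceleration [3]. Their method, DFedCata, extrapolates with one weight $\beta$ after each aggregation. Their experiments report large gains with $\beta=0.99$ and ten random neighbors per round. Their convergence bound contains no spectral gap, but its derivation replaces each client's iterate by the network average when estimating the local offset. It therefore does not say how fast extrapolation makes clients agree.

For fixed links, the answer is classical: momentum takes the square root of the relaxation time [4], [5]. For random links, the known accelerated rates also depend on effective resistances [6]–[9], and they deteriorate when dense communities are joined by few links. This raises a basic question. *Can one random neighbor per round be as good as all neighbors, at the accelerated rate, on every graph?*

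We show that it can. We keep one slow momentum, set by the spectral gap, and give each link two damping rates, set by its weight and by how often it is used. Table I compares the guarantees.

*Table I. Worst-case bounds on pairwise exchanges, omitting the factor $\log(m/\varepsilon)$.*

| Method | $d$-regular graph with gap $g$ | Any connected graph |
|---|---|---|
| Randomized gossip [2] | $m/g$ | $m^3$ |
| Momentum, all links active [5], [10] | $md/\sqrt g$ | $m^3$ |
| Accelerated gossip, uniform calls [6]–[9] | $m\sqrt{d/g}$ | $m^{5/2}$ |
| TriGossip, uniform calls | $m/\sqrt g$ | $m^2$ |

The paper makes three contributions.

- We prove full square-root acceleration of randomized gossip on every graph (Theorem 1, Corollary 1). It transfers the optimal static-network rates of non-convex DFL to random links, up to a logarithm (Corollary 2).
- We give networks on which every algorithm needs $\Omega(m)$ rounds and TriGossip has relaxation time $O(m)$, while every tuning of one shared momentum has relaxation time $\Omega(m^{4/3})$ (Theorem 2).
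- For an arbitrary i.i.d. mixing law, we identify the quantity that governs the best stationary extrapolation scheme, even with unlimited memory (Theorem 3).

## II. Related Work

**Decentralized Federated Learning.** Optimal rates on static networks are known for strongly convex [5] and non-convex stochastic objectives [11], [12]. Their communication terms scale as $1/\sqrt g$. Under adversarially changing links this becomes $1/g$ [13], and slowly varying networks are studied in [14]. Besides [1], recent language-model training also pairs outer momentum with few-peer gossip [15].

**Accelerated Randomized Gossip.** Cao, Spielman and Yeh [16] proposed adding memory registers to gossip. The closest results to ours are those of Hendrikx, Bach and Massoulié [6], Loizou, Rabbat and Richtárik [7], Even et al. [8], and Nabli and Oyallon [9]. They adapt accelerated coordinate or stochastic gradient methods, and their rates involve the effective resistances of the links. We replace these by regularized resistances, which one-hop information suffices to bound. Precomputing a spanning tree or a spectral sparsifier is a different approach, which needs global processing of the graph.

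**Momentum under Multiplicative Noise.** Jain et al. [17] accelerate stochastic least squares with one momentum. Lucas et al. [18] propose combining several momenta. Yarotsky [19] uses contour methods to show that many time scales accelerate SGD on power-law spectra, and this is the nearest precedent for the upper bound in Theorem 3. We also borrow the input–output view of mean-square stability [20], Robertson's formula for typically real functions [21], the slit-domain argument for gain margins [22], and ridge leverage scores [23].

## III. Methodology

### A. Notations and Problem Setup

There are $m\ge2$ clients on a connected simple graph with degrees $d_i$. Client $i$ holds $x_i^0$, and all clients seek the average $\bar x$. We take scalar values; vectors are treated coordinatewise. The error is $\mathcal E_t=\mathbb E\|x^t-\bar x\mathbf 1\|^2$.

For a link $e=\{i,j\}$, let $b_e=\mathbf e_i-\mathbf e_j$, with either orientation. Link weights $w_e>0$ define the Laplacian
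$$A=\sum_e w_eb_eb_e^\top .$$
Matrices act on $\mathcal V=\mathbf 1^\perp$ unless stated otherwise. In round $t$, link $e$ is called $n_e^t\in\{0,1,2\}$ times, and only called links carry messages. Write $p_e=\mathbb En_e^t>0$. The letter $C$ denotes absolute constants.

### B. TriGossip Algorithm

Let $\gamma>0$ be a lower bound on the spectrum of $A$. Set
$$\sqrt\eta=\frac1{2000},\qquad \rho=1-\tfrac12\sqrt{\eta\gamma}.$$
Let $s_{e,1}$ and $s_{e,2}$ be $\sqrt\eta\,p_e$ and $\sqrt\eta\,w_e/p_e$, respectively, each rounded up to a power of two.

**Algorithm 1 (TriGossip).** Start with $x^{-1}=x^0$ and all other variables at time $-1$ equal to zero. In round $t$, client $i$ does the following.

1. For each link $e=\{i,j\}$, set $g_{ij}^t=\dfrac{w_en_e^t}{p_e}(x_i^t-x_j^t)$.
2. For each such link and $k=1,2$, set
$$u_{ij,k}^t=\frac{\rho(1-s_{e,k})u_{ij,k}^{t-1}+g_{ij}^t-\rho g_{ij}^{t-1}}{1+s_{e,k}}.$$
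3. Update
$$x_i^{t+1}=x_i^t+\rho^2(x_i^t-x_i^{t-1})-\rho\eta\sum_j\big(g_{ij}^t+u_{ij,1}^t+u_{ij,2}^t\big).$$

**Extrapolation during aggregation.** The momentum $\rho^2$ supplies the acceleration. All link variables are antisymmetric in $i,j$, so the average is preserved exactly.

**Damping on the links.** The buffers $u$ absorb the oscillations caused by random calls, and they need no extra messages. By linearity, a client can merge all buffers with the same value of $s$. With uniform calls, this leaves two on a regular graph and $O(\log(2d_i))$ in general.

## IV. Theoretical Analysis

We state the assumptions and then the results. All proofs are in the Appendix.

### A. Definition and Assumptions

**Definition 1 (Relaxation time).** A scheme has relaxation time $R>1$ if $\mathcal E_t\le K(1-1/R)^{2t}\mathcal E_0$ for some $K$ independent of $t$ and of the input.

**Definition 2 (Ridge leverage).** The ridge leverage of link $e$ is
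$$\ell_e=w_e\,b_e^\top(A+w_eI)^{-1}b_e .$$

**Assumption 1 (Random links).** The vectors $(n_e^t)_e$ are i.i.d. in $t$, and $\operatorname{Var}(\sum_ea_en_e^t)\le4\sum_ep_ea_e^2$ for all real $a_e$.

**Assumption 2 (Admissible weights).** We have $\gamma I\preceq A\preceq I$, and $w_e\ell_e\le p_e^2$ for every link.

Neither assumption restricts the graph. Corollary 1 verifies both for the usual protocols, with explicit weights.

### B. Consensus Analysis

**Primary Challenges.** The noise on a link is proportional to the disagreement across it, and momentum carries this noise to every other link. Different links also need damping at different frequencies, so the dynamics do not diagonalize in the eigenbasis of $A$. We bound the feedback by a Schur test whose weights depend on the frequency. Three exact integral identities then reduce the test to Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
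$$\mathcal E_t\le Cm^2\gamma^{-7/2}\Big(1-\frac{\sqrt\gamma}{4000}\Big)^{2t}\mathcal E_0 .$$
*Thus $\mathcal E_t\le\varepsilon\mathcal E_0$ after $O\big(\gamma^{-1/2}\log\frac m{\gamma\varepsilon}\big)$ rounds.*

Let $P=\sum_{e=\{i,j\}}(1/d_i+1/d_j)\,b_eb_e^\top$, and let $\lambda_P$ be its smallest eigenvalue on $\mathcal V$. On a regular graph whose simple random walk has gap $g$, we have $\lambda_P=2g$ and $\|P\|\le4$.

**Corollary 1.** *Theorem 1 applies to the following protocols.*

*(a) In each round, every client calls one uniformly random neighbor. Then $\gamma^{-1/2}=O(\sqrt{\|P\|/\lambda_P})$, the Chebyshev rate of the static Laplacian $P$.*

*(b) In each round, one uniformly random client calls one uniformly random neighbor, as in [2]. Then $\gamma^{-1/2}=O(m/\sqrt{\lambda_P})=O(m^2)$.*

*(c) On a $d$-regular graph, links are proposed independently with probability $1/(4d)$. A proposal is kept if no adjacent link is proposed, which gives a random matching as in [24]. Then $\gamma^{-1/2}=O(1/\sqrt g)$.*

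*(d) Let $W$ be any symmetric stochastic matrix with $g=1-\lambda_2(W)>0$. Client $i$ calls its $r$-th heaviest neighbor $j$ independently with probability $\sqrt{W_{ij}/r}$. It makes at most $\sqrt{1+\ln d_i}$ calls per round in expectation, and $\gamma^{-1/2}=O(1/\sqrt g)$.*

**Remark 1.** In our notation, the consensus rates of [6], [8] correspond, up to constants, to Assumption 2 with $\ell_e$ replaced by the ordinary leverage $w_eb_e^\top A^{-1}b_e$. That quantity is always larger than $\ell_e$. On a bridge of an unweighted $d$-regular graph it equals $1$, whereas $\ell_e\le8/d$ by Lemma 1. This accounts for the factor $\sqrt d$ in Table I.

### C. Lower Bound Analysis

Put $L_t=\sum_en_e^tb_eb_e^\top$. A *one-momentum scheme* has the form
$$x^{t+1}=x^t+\beta(x^t-x^{t-1})-(a+b)L_tx^t+bL_{t-1}x^{t-1},\tag{1}$$
with $x^{-1}=x^0$, $L_{-1}=0$, and arbitrary real $a,b,\beta$. This covers the heavy-ball and Nesterov methods. It also covers the extrapolated iterates of DFedCata with zero losses and mixing matrices $I-aL_t$, for which $b=\beta a$.

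**Theorem 2.** *Take $N$ cliques of size $d\ge16$, with $N\ge4$ even. Choose one hub in each clique and join the hubs in a cycle, so that $m=Nd$. Activate every link independently with probability $1/d$ in each round.*

*(a) TriGossip has relaxation time $O(m)$.*

*(b) For every algorithm that sends messages one hop per round over active links, and every $t\le m/8$, some nonconstant input has $\mathcal E_t\ge\mathcal E_0/4$.*

*(c) Every relaxation time of a scheme (1) is $\Omega(m\min\{N,\sqrt d\})$. For $d=N^2$, this is $\Omega(m^{4/3})$.*

**Remark 2.** Here $\mathbb EL_t$ has gap of order $m^{-2}$. Part (b) therefore shows that the square-root rate is optimal at every degree. Part (c) shows that no sharper analysis or tuning of (1) can reach it.

We next allow arbitrary correlations between links. Let $L_t$ be i.i.d., bounded and positive semidefinite, with $L_t\mathbf 1=0$. An example is $L_t=I-W_t$ for random symmetric mixing matrices $W_t$. Rescale so that $A=\mathbb EL_t$ has extreme eigenvalues $\gamma>0$ and $1$ on $\mathcal V$.

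A *stationary scheme* is
$$x^t=x^0-\sum_{j=1}^th_jL_{t-j}x^{t-j}$$
for an arbitrary real sequence $(h_j)$. Let $R^*$ be the infimum of all $R$ such that one stationary scheme has relaxation time $R$ both for the given law and for every static network with spectrum in $[\gamma,1]$. Define
$$\widehat L_\lambda=(A+\lambda I)^{-1/2}L_0(A+\lambda I)^{-1/2},\qquad\theta(\lambda)=\big\|\mathbb E[\widehat L_\lambda\otimes\widehat L_\lambda]\big\|,$$
$$\tau=\max_{\gamma\le\lambda\le1}\sqrt{\lambda/\gamma}\;\theta(\lambda).$$

**Theorem 3.** *For every such law,*
$$\tau/6\ \le\ R^*\ \le\ C\,\tau\log^3(2/\gamma).$$

**Remark 3.** The formula resembles a Catalyst bound. At regularization $\lambda$ there are $\sqrt{\lambda/\gamma}$ outer steps, and $\theta(\lambda)$ measures the rounds needed to average out the noise in each. The worst scale sets the rate. Including static networks in the definition of $R^*$ excludes schemes fitted to the individual eigenvalues of $A$.

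### D. Optimization Analysis

Let $f=\frac1m\sum_if_i$, with each $f_i$ being $L$-smooth and possibly non-convex. As in [1], assume unbiased stochastic gradients with variance at most $\sigma^2$, here sampled independently, and assume
$$\frac1m\sum_i\|\nabla f_i\|^2\le G_0^2+B^2\|\nabla f\|^2,\qquad B\ge1.$$
All clients start at a common point where $f-\inf f\le\Delta$.

**Corollary 2.** *Under Assumptions 1 and 2, alternate minibatch gradient steps with fresh runs of TriGossip. For $\varepsilon^2\le L\Delta$, the network average $\hat x$ at a uniformly random step satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, using*
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{m\varepsilon^4}\Big)\text{ samples per client and }\widetilde O\Big(\frac{L\Delta}{\varepsilon^2\sqrt\gamma}\Big)\text{ rounds}.$$

**Remark 4.** Up to one logarithm, these are the worst-case optimal orders for static networks [11], [12]. On a regular graph, they are now attained while each client talks to at most one random neighbor per round.

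## V. Discussion

### A. Why one momentum is not enough

The network of Theorem 2 gives the intuition. Agreement inside a clique takes $O(1)$ rounds, a link between hubs fires once in $d$ rounds, and information circles the network in about $m$ rounds. Scheme (1) can damp at only one of the two fast scales while keeping its slow momentum. TriGossip has one rate for each of the three.

### B. Scope of the results

TriGossip needs a shared round counter, spectral bounds for its parameters, and links that are independent across rounds. Theorems 2(c) and 3 concern constant coefficients shared by all clients. The numerical constants are not optimized, and we report no experiments.

## VI. Conclusion

Sampling neighbors at random need not cost any of the acceleration available on a fixed network. Two local damping rates per link suffice on every graph, while one shared momentum can lose a polynomial factor. It remains open to close the logarithmic gap in Theorem 3 and to treat links that are correlated over time.

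## Appendix: Proof of the Theoretical Analysis

For linear schemes we subtract the average, so that $x^t\in\mathcal V$. For a function $F$ on the unit circle, put $\|F\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(e^{\mathrm i\omega})|^2d\omega$. When $F$ is holomorphic near the closed disc, this is the sum of its squared Taylor coefficients.

### A. Important Lemmas

**Lemma 1 (Local bound on the ridge leverage).** *Let $k_e=\min_{i\in e}\sum_{e'\ni i}\min\{1,w_{e'}/w_e\}$. Then $\ell_e\le8/k_e$.*

*Proof.* For $i\in e$ and any link $e'=\{i,j\}$,
$$\min\{w_e,w_{e'}\}\,x_i^2\le2w_{e'}(x_i-x_j)^2+2w_ex_j^2 .$$
Summing over the neighbors $j$ gives $w_ek_ex_i^2\le2x^\top(A+w_eI)x$. Using this at both ends of $e$ gives
$$w_e(b_e^\top x)^2\le(8/k_e)\,x^\top(A+w_eI)x .$$
Take $x=(A+w_eI)^{-1}b_e$. ∎

For $0<s\le1$, define the filter
$$\psi_s(z)=\frac{1-z}{1+s-(1-s)z}=\frac{\zeta}{\zeta+s},\qquad\zeta=\frac{1-z}{1+z}.$$
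On the closed unit disc, $\operatorname{Re}\zeta\ge0$. Hence $|\psi_s|\le1$ there, and $\psi_s\in[0,1]$ on $[-1,1]$. For nonreal $z$, the sign of $\operatorname{Im}\psi_s(z)$ is strictly opposite to that of $\operatorname{Im}z$. On the circle, write $\nu=\tan(\omega/2)$. Then $\zeta=-\mathrm i\nu$ and $\operatorname{Im}\psi_s=-\nu s/(s^2+\nu^2)$.

The next lemma serves both upper bounds. Let $A=\sum_eA_e$ with $A_e\succeq0$ and $\gamma I\preceq A\preceq I$. Let $0<\eta\le1$ and $\rho=1-\frac12\sqrt{\eta\gamma}$. For each $e$, take a nonempty finite family of rates $s_{e,k}\in(0,1]$ and weights $\alpha_{e,k}>0$ with $\sum_k\alpha_{e,k}\le2$. Put
$$\phi_e=1+\sum_k\alpha_{e,k}\psi_{s_{e,k}},\qquad D_e(\nu)=\sum_k\frac{\alpha_{e,k}s_{e,k}}{s_{e,k}^2+\nu^2},$$
$$Q(z)=(z+z^{-1}-\rho-\rho^{-1})I+\eta\sum_e\phi_e(z)A_e .$$

**Lemma 2 (Stability and sum rules).** *The matrix $M=Q^{-1}$ is symmetric and holomorphic near the closed unit disc, with real Taylor coefficients and $M(0)=0$. For $v\in\mathcal V$, the measure*
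$$d\mu_v=\frac\eta{2\pi}\sum_eD_e(\nu)\,(Mv)^*A_e(Mv)\,d\omega$$
*satisfies, for $0<\kappa^2\le1/2$,*
$$\int d\mu_v\le2v^\top(\eta A)^{-1}v,\qquad\int\nu^2d\mu_v\le\|v\|^2,\qquad\int\frac{\nu^2\,d\mu_v}{\kappa^2+\nu^2}\le4v^\top(\eta A+\kappa^2I)^{-1}v.\tag{2}$$

*Proof.* For nonreal $z$ in the closed disc, $\operatorname{Im}(z+z^{-1})$ is zero or has the sign opposite to $\operatorname{Im}z$. Each $\operatorname{Im}\phi_e$ has strictly that opposite sign. Since $A\succ0$, we get $\operatorname{Im}(x^*Qx)\ne0$ for $x\ne0$, so $Q$ is invertible.

Next, $0\le\rho+\rho^{-1}-2=(1-\rho)^2/\rho\le\eta\gamma/2$. For real $r$, put $\kappa=(1-r)/(1+r)$. Since $1\le\phi_e(r)\le3$,
$$Q(r)\succeq\frac{4\kappa^2}{1-\kappa^2}I+\frac\eta2A\quad(0<r\le1),\qquad Q(r)\preceq-I\quad(-1\le r<0).\tag{3}$$
Also $zQ(z)\to I$ as $z\to0$. As $Q$ is symmetric and rational with real coefficients, the first claim follows.

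Let $F=v^\top Mv=\sum_{k\ge1}F_kz^k$. On the circle, $F=\overline{(Mv)^*Q(Mv)}$ and $z+z^{-1}$ is real. Therefore $d\mu_v=\operatorname{Im}F\,d\omega/(2\pi\nu)$. For $-1<r<1$,
$$\frac\nu{\kappa^2+\nu^2}=\frac{(1+r)^2}2\cdot\frac{\sin\omega}{1-2r\cos\omega+r^2}=\frac{(1+r)^2}2\sum_{k\ge1}r^{k-1}\sin k\omega .$$
Integrate this against $\operatorname{Im}F=\sum_kF_k\sin k\omega$. For $r\neq0$ we obtain
$$\int\frac{\nu^2\,d\mu_v}{\kappa^2+\nu^2}=\frac{(1+r)^2}{4r}F(r)=\frac{F(r)}{1-\kappa^2}.$$
Letting $\kappa\to0$ gives $\int d\mu_v=F(1)$. Multiplying by $\kappa^2$ and letting $\kappa\to\infty$ gives $\int\nu^2d\mu_v=-F(-1)$. Both limits hold by monotone convergence.

The first two bounds now follow from (3). For the third, (3) gives $(1-\kappa^2)Q(r)\succeq\frac14(\eta A+\kappa^2I)$ when $\kappa^2\le1/2$. ∎

### B. Proofs for the Consensus Error

**Proof of Theorem 1.** Since $w_eb_eb_e^\top\preceq A\preceq I$, we have $w_e\le1/2$ and
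$$w_e\le\frac{2w_e}{1+w_e}\le\ell_e\le w_eb_e^\top A^{-1}b_e\le1.$$
Assumption 2 then gives $w_e\le p_e\le2$, so all $s_{e,k}\le1$. We apply Lemma 2 with $A_e=w_eb_eb_e^\top$ and $\phi_e=1+\psi_{s_{e,1}}+\psi_{s_{e,2}}$.

*(a) The feedback inequality.* Put $\tilde x^t=\rho^{-t}x^t$, $v_e=\sqrt{\eta w_e}\,b_e$ and $y_e^t=v_e^\top\tilde x^t$. After rescaling by $\rho^{-t}$, step 2 of the algorithm is the filter $\psi_{s_{e,k}}$. In step 3, the terms in $x$ become $\tilde x^{t+1}-(\rho+\rho^{-1})\tilde x^t+\tilde x^{t-1}$, with $\tilde x^{-1}=\rho x^0$. Hence, as formal power series,
$$\sum_t\tilde x^tz^t=M(z)\Big[(z^{-1}-\rho)x^0-\sum_e\phi_e(z)\,v_e\sum_t\frac{n_e^t-p_e}{p_e}\,y_e^tz^t\Big].\tag{4}$$
Since $M(0)=0$, the vector $\tilde x^t$ involves only noise from earlier rounds. The noise terms of different rounds are orthogonal martingale differences.

Let $Z_{ee'}=v_e^\top Mv_{e'}=Z_{e'e}$. Fix a horizon $T$, and set
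$$U_e=\sum_{t\le T}\mathbb E(y_e^t)^2,\qquad\bar U_e=\sum_{t\le T}(\mathbb Ey_e^t)^2 .$$
Apply Assumption 1 in each round, conditionally on the past, and sum over $t$. Parseval's identity and $|\phi_e|\le3$ give
$$U_e\le\bar U_e+36\sum_{e'}\|Z_{ee'}\|_2^2\,\frac{U_{e'}}{p_{e'}}.\tag{5}$$

*(b) The estimate for one link.* Write $s_1,s_2$ for the rates of $e$, and let $\kappa^2=s_1s_2\in[\eta w_e,4\eta w_e]$. Direct calculation gives
$$\frac1{D_e(\nu)}=\frac1{s_1+s_2}\Big(\kappa^2+\nu^2+(s_1-s_2)^2\frac{\nu^2}{\kappa^2+\nu^2}\Big).$$
For $v=v_e$, the three integrals in (2) are at most $2$, $2\kappa^2$ and $4\ell_e$, respectively. Using $\ell_e\le1$ and then Assumption 2,
$$\int\frac{d\mu_{v_e}}{D_e}\le\frac{4s_1s_2}{s_1+s_2}+4(s_1+s_2)\ell_e\le8s_1+4s_2\ell_e\le24\sqrt\eta\,p_e.\tag{6}$$

*(c) The Schur test.* For real numbers $q_e$, at almost every frequency,
$$2q_eq_{e'}\le q_e^2\frac{D_{e'}}{D_e}+q_{e'}^2\frac{D_e}{D_{e'}}.$$
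Moreover, $d\mu_{v_e}=\frac1{2\pi}\sum_{e'}D_{e'}|Z_{ee'}|^2d\omega$. The symmetry of $Z$ and (6) therefore yield
$$\sum_{e,e'}\|Z_{ee'}\|_2^2\,q_eq_{e'}\le\sum_eq_e^2\int\frac{d\mu_{v_e}}{D_e}\le24\sqrt\eta\sum_ep_eq_e^2 .$$
Multiply (5) by $q_e=U_e/p_e$ and sum over $e$. With $\|U\|_*^2=\sum_eU_e^2/p_e$, this gives
$$\|U\|_*^2\le\|U\|_*\|\bar U\|_*+864\sqrt\eta\,\|U\|_*^2 .$$
Since $864\sqrt\eta<1/2$, we conclude that $\|U\|_*\le2\|\bar U\|_*$.

*(d) The mean trajectory.* Let $V=\sum_{t\ge0}\|\mathbb E\tilde x^t\|^2$. By (4), $V\le4\|Mx^0\|_2^2$.

The larger rate of $e$ lies in $[\sqrt{\eta w_e},1]$, so $D_e\ge\sqrt{\eta w_e}/(1+\nu^2)$. Links with $w_e<\gamma/(2m)$ contribute at most $(\gamma/2)I$ to $A$, because the complete graph's Laplacian has norm $m$. Keeping only the other links,
$$\sum_eD_eA_e\succeq\frac1{1+\nu^2}\sqrt{\frac{\eta\gamma}{2m}}\,\frac\gamma2\,I .$$
As $\eta$ is an absolute constant, (2) gives
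$$V\le C\sqrt m\,\gamma^{-3/2}\int(1+\nu^2)\,d\mu_{x^0}\le C\sqrt m\,\gamma^{-5/2}\|x^0\|^2 .$$

*(e) Conclusion.* We have $\bar U_e\le2\eta w_eV$ and $\sum_ew_e^2/p_e\le\sum_ew_e=\frac12\operatorname{tr}A\le m$. Thus $\|\bar U\|_*\le2\eta\sqrt m\,V$. Also $\sum_ep_e\le m^2$. By Cauchy–Schwarz,
$$\eta\gamma\sum_{t\le T}\mathbb E\|\tilde x^t\|^2\le\sum_eU_e\le m\|U\|_*\le4\eta m^{3/2}V .$$
Keeping only the term $t=T$ proves the theorem. ∎

**Proof of Corollary 1.** In (a), (b) and (d), $\sum_ea_en_e^t$ is a sum of independent terms, each equal to zero or to a single $a_e$. Its variance is therefore at most $\sum_ep_ea_e^2$.

For (a) and (b), put $\pi_e=1/d_i+1/d_j$ and take $w_e$ proportional to $\pi_e$. All $d_i$ links at $i$ have $\pi_{e'}\ge1/d_i$. Hence $k_e\ge1/\pi_e$, and Lemma 1 gives $\ell_e\le8\pi_e$. Since $\operatorname{tr}P=2m$, we have $1\le\|P\|\le2m$.

In (a), $p_e=\pi_e$, and $w_e=\pi_e/(8\|P\|)$ is admissible. In (b), $p_e=\pi_e/m$, and $w_e=\pi_e/(8m^2)$ is admissible.

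To bound $\lambda_P$, take $x\in\mathcal V$. Join a coordinate of largest modulus to one of opposite sign by a shortest path. The degrees along a shortest path sum to at most $3m$, so Cauchy–Schwarz gives $\|x\|_\infty^2\le3m\,x^\top Px$. Hence $\lambda_P\ge1/(3m^2)$.

In (c), put $\pi=1/(4d)$. Every link has the same probability $p=\pi(1-\pi)^{2d-2}\in[\pi/2,\pi]$. Adding the proposal $e$ either adds $e$ to the matching or removes at most two adjacent proposed links. The Efron–Stein inequality gives
$$\operatorname{Var}\Big(\sum_ea_en_e^t\Big)\le\pi\sum_e\Big(a_e^2+2\pi\sum_{e'\sim e}a_{e'}^2\Big)\le2\pi\sum_ea_e^2\le4p\sum_ea_e^2 .$$
The weights $w_e=dp^2/8$ have $k_e=d$ and are admissible, with $\gamma=g/512$.

In (d), take $w_e=W_{ij}/8$, so that $A=(I-W)/8$. The number $k_e$ is at least the smaller of the two ranks of $e$. Hence $p_e^2\ge W_{ij}/k_e\ge w_e\ell_e$. By Cauchy–Schwarz, client $i$ makes at most $(\sum_{r\le d_i}1/r)^{1/2}$ calls in expectation. ∎

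### C. Proofs for the Lower Bounds and General Mixing Laws

For a stationary scheme, put $H=\sum_{j\ge1}h_jz^j$, $A=\mathbb EL_t$, and
$$G=H(I+HA)^{-1}=\sum_{j\ge1}G_jz^j .$$
Then $x^t$ equals its noiseless trajectory minus $\sum_jG_j(L_{t-j}-A)x^{t-j}$. By orthogonality, $\Sigma_t=\mathbb E[x^t(x^t)^\top]$ satisfies
$$\Sigma_t=\bar\Sigma_t+\sum_{j=1}^tG_j\,\mathcal N(\Sigma_{t-j})\,G_j,\qquad\mathcal N(X)=\mathbb E[(L_0-A)X(L_0-A)].\tag{7}$$
Here $\bar\Sigma_t\succeq0$ is the second moment of the noiseless trajectory.

**Proof of Theorem 2.** We first find the spectrum of $A=\mathbb EL_t$. Vectors supported on the non-hubs of one clique and summing to zero have eigenvalue $1$. On their orthogonal complement in $\mathbb R^m$, the Fourier transform around the cycle gives the blocks
$$\frac1d\begin{pmatrix}d-1+c_j&-\sqrt{d-1}\\-\sqrt{d-1}&1\end{pmatrix},\qquad c_j=2-2\cos\frac{2\pi j}N,$$
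where the first coordinate is the hub. Their eigenvalues satisfy $\lambda_j^+\in[1,1+4/d]$ and $\lambda_j^-=c_j/(d^2\lambda_j^+)$. The gap is therefore $\gamma=\Theta(m^{-2})$.

*(a)* The weights $w_e=1/(16d)$ are admissible by Lemma 1, and their Laplacian is $\mathbb EL_t/16$. Apply Theorem 1.

*(b)* Give a common random sign to all clients in $N/2$ consecutive cliques, and give zero to the rest. Then $\mathcal E_0=m/4$. The arc of cliques that can have received information about the sign grows by at most $2/d$ per round in expectation.

At time $t\le m/8$, at least $m/4$ clients therefore remain outside this arc in expectation. Their outputs are independent of the sign, while $\bar x=\pm1/2$. So $\mathcal E_t\ge m/16$ for one of the two signs.

*(c)* Suppose that (1) has relaxation time $R$. If $b=\beta(a+b)$, replace $(a,b,\beta)$ by $(a+b,0,0)$, which generates the same iterates.

On an eigenvector of $A$ with eigenvalue $\lambda$, the mean has generating function $(1-\beta z)/P_\lambda(z)$, where
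$$P_\lambda(z)=(1-z)(1-\beta z)+\lambda z(a+b-bz)=(1-\zeta_1z)(1-\zeta_2z).$$
After the replacement, this fraction has no cancellation. Thus $|\zeta_1|,|\zeta_2|\le1-1/R$.

Put $q(\lambda)=1-\zeta_1\zeta_2=1-\beta+\lambda b$, which lies in $(0,2)$ at every eigenvalue. Comparing $\lambda=1$ and $\lambda=\gamma$ gives $|b|\le4$. At $\lambda=\gamma$,
$$\gamma a=|1-\zeta_1||1-\zeta_2|\ge R^{-2},\qquad q(\gamma)\le|1-\zeta_1|+|1-\zeta_2|\le2\gamma aR.\tag{8}$$
On an eigenspace, $G$ acts as $G_\lambda=z(a+b-bz)/P_\lambda=1/(\varphi+\lambda)$, where $\varphi=1/H$. The variance formula for a stable second-order recursion gives
$$\|G_\lambda\|_2^2=\frac1{2q(\lambda)}\Big(\frac{a^2}{P_\lambda(1)}+\frac{(a+2b)^2}{P_\lambda(-1)}\Big)\ge\frac a{2\lambda q(\lambda)}.\tag{9}$$

Now take a random input with $\Sigma_0=I$. By symmetry, $\sum_tb_e^\top\Sigma_tb_e$ has the same finite positive value on all cycle links. Sum (7) over $t$, keep only the noise of the cycle links, and divide by this value. For a cycle link $e$, we get
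$$\frac1d\Big(1-\frac1d\Big)\sum_{e'\text{ in the cycle}}\|b_e^\top Gb_{e'}\|_2^2\le1 .$$
With the cycle oriented consistently, the matrix $(b_e^\top Gb_{e'})$ is circulant. Its eigenvalues are $0$ and, for $j\neq0$, the functions $c_jF_j$, where
$$F_j=\frac{\varphi+1/d}{(\varphi+\lambda_j^-)(\varphi+\lambda_j^+)} .$$
Hence $\frac1N\sum_{j\ne0}c_j^2\|F_j\|_2^2\le2d$. At least half of the indices have $c_j\ge2$, so one of them has $\|F_j\|_2^2\le d$. Fix it, and let $\lambda=\lambda_j^-\in[\gamma,4/d^2]$.

Where $|\varphi|\le1/(2d)$, we have $|G_\lambda|\le4d|F_j|$. Elsewhere $|G_\lambda|\le4d$, because $d\ge16$. Thus $\|G_\lambda\|_2^2\le64d^3$. Combining this with (9), (8) and $|b|\le4$,
$$a\le Cd\,q(\lambda)\le Cd\big(q(\gamma)+16d^{-2}\big)\le C\big(d\gamma aR+1/d\big).$$
So either $R=\Omega(1/(d\gamma))=\Omega(mN)$, or $a=O(1/d)$. In the second case, (8) gives $R\ge(\gamma a)^{-1/2}=\Omega(m\sqrt d)$. ∎

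**Proof of Theorem 3.** Write $B_\lambda=(A+\lambda I)^{-1}$.

*Lower bound.* Let a scheme have relaxation time $R$ for the given law and for all the static networks, and put $\rho=1-1/R$. For every $a\in[\gamma,1]$, the static generating function $1/((1-z)(1+aH))$ is holomorphic in $|z|<1/\rho$. Hence $H$ is meromorphic there, has a pole at $1$, and satisfies $1+aH\neq0$.

It follows that $\Phi=(1+\gamma H)/(1+H)$ is holomorphic in this disc and omits $(-\infty,0]$, with $\Phi(1)=\gamma$. Thus $\sqrt\Phi$ has positive real part, and it is real on the real axis.

Fix $\lambda\in[\gamma,1]$. The continuous real function $1/(1+\gamma H)$ goes from $1$ to $0$ on $[0,1]$. So $H(r)=1/\lambda$ for some $r\in(0,1)$. At this point $G(r)=B_\lambda$ and $\Phi(r)\ge\lambda/2$. Harnack's inequality gives
$$\sqrt{\frac\lambda{2\gamma}}\le\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho r}{1+\rho r}\le2R(1-\rho r).\tag{10}$$

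Take $\Sigma_0=I$ and $\rho<\rho_1<1$. The matrix $S=\sum_t\rho_1^{-2t}\Sigma_t$ is finite and positive definite. By (7) and Cauchy–Schwarz applied to $G(r)=\sum_jG_jr^j$,
$$S\succeq\sum_j\rho_1^{-2j}G_j\mathcal N(S)G_j\succeq(1-\rho_1r)\,B_\lambda\mathcal N(S)B_\lambda .$$
A completely positive map $\Psi$ with $\Psi(S)\preceq S$ for some $S\succ0$ has bounded powers. Letting $\rho_1\downarrow\rho$, the map $X\mapsto B_\lambda\mathcal N(X)B_\lambda$ therefore has spectral radius at most $1/(1-\rho r)$.

This map is similar to the symmetric matrix $\mathbb E[\widehat L_\lambda\otimes\widehat L_\lambda]-(\mathbb E\widehat L_\lambda)^{\otimes2}$, whose norm is at least $\theta(\lambda)-1$. Hence $\theta(\lambda)\le2/(1-\rho r)$. Multiplying by (10) gives $\sqrt{\lambda/\gamma}\,\theta(\lambda)\le4\sqrt2\,R<6R$.

*Upper bound.* Let $J=1+\lfloor\log_4(1/\gamma)\rfloor$ and $\lambda_j=4^{-j}$ for $0\le j<J$. Let $\Pi_j$ be the spectral projector of $A$ for $(\lambda_j/4,\lambda_j]$. Choose
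$$\sqrt{\eta\gamma}=\frac1{1152J^3\tau},\qquad s_j=\sqrt{\eta\lambda_j},\qquad\phi=1+\frac1J\sum_j\psi_{s_j}.$$
Testing on a top eigenvector of $A$ gives $\theta(1)\ge1/4$, so $\eta\le1$.

Run the update of Algorithm 1 with $\rho=1-\frac12\sqrt{\eta\gamma}$, applying the single filter $\phi$ to the signal $L_tx^t$. This is a stationary scheme. By Lemma 2, it has relaxation time $1/(1-\rho)$ on every static network with spectrum in $[\gamma,1]$.

For the given law, the rescaled iterates $\rho^{-t}x^t$ satisfy (7) with $G=\eta\phi M$. Take a unit eigenvector $v$ with eigenvalue $a\in(\lambda_j/4,\lambda_j]$. Since $1/D\le J(s_j+\nu^2/s_j)$, the bounds (2) give
$$\eta a\|Mv\|_2^2=\int\frac{d\mu_v}D\le\frac{9J}{s_j},\qquad\text{and so}\qquad\|Gv\|_2^2\le144J\sqrt\eta\,\lambda_j^{-3/2}.\tag{11}$$

Put $\mathcal M(X)=\mathbb E[L_0XL_0]$. This operator is positive semidefinite for the trace inner product, so it defines a seminorm $\|X\|_{\mathcal M}^2=\langle X,\mathcal M(X)\rangle$. For $X\succeq0$ we have $\mathcal N(X)\preceq\mathcal M(X)$ and $X\preceq J\sum_j\Pi_jX\Pi_j$.

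Let $S$ and $\bar S$ be the sums of the rescaled $\Sigma_t$ and $\bar\Sigma_t$ over $t\le T$. Then (7) gives
$$S\preceq\bar S+\Gamma(\mathcal M(S)),\qquad\Gamma(X)=J\sum_j\sum_{k\ge1}G_k\Pi_jX\Pi_jG_k .\tag{12}$$
The operator $\Gamma$ is diagonal in the tensor eigenbasis of $A$. Bounding its entries by Cauchy–Schwarz and (11),
$$\Gamma\preceq576J^2\sum_j\sqrt{\eta\lambda_j}\;B_{\lambda_j}\otimes B_{\lambda_j}.$$
Since $\|\mathcal M^{1/2}(B_\lambda\otimes B_\lambda)\mathcal M^{1/2}\|=\theta(\lambda)$, it follows that
$$\mathcal M^{1/2}\Gamma\mathcal M^{1/2}\preceq576J^3\sqrt{\eta\gamma}\,\tau I=\tfrac12I .$$
Pair (12) with the positive semidefinite matrix $\mathcal M(S)$. This gives $\|S\|_{\mathcal M}\le2\|\bar S\|_{\mathcal M}$, and the right side is bounded in $T$ by Lemma 2.

Finally, Jensen's inequality gives $\|S\|_{\mathcal M}\ge\|S^{1/2}AS^{1/2}\|_F\ge\gamma\|S\|_F$. So $S$ is bounded in $T$, and the scheme has relaxation time $1/(1-\rho)=2304J^3\tau$. ∎

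### D. Proof for the Optimization Error

**Proof of Corollary 2.** Take $T=\lceil8L\Delta/\varepsilon^2\rceil$ gradient steps of size $1/L$, with minibatches of size $n=1+\lfloor4\sigma^2/(m\varepsilon^2)\rfloor$. After each step, run TriGossip long enough to contract the mean-square disagreement by
$$\vartheta=\frac1{16\big(B^2+(\sigma^2+2G_0^2)/\varepsilon^2\big)}.$$
By Theorem 1, this takes $O\big(\gamma^{-1/2}\log\frac m{\gamma\vartheta}\big)$ rounds.

At step $r$, let $E_r=\frac{L^2}m\sum_i\mathbb E\|x_i^r-\bar x^r\|^2$ and $V_r=\mathbb E\|\nabla f(\bar x^r)\|^2$. Measure the disagreement before gossip from the old average $\bar x^r$. Smoothness and the heterogeneity bound then give
$$E_{r+1}\le\vartheta\big(8E_r+\sigma^2+2G_0^2+2B^2V_r\big),\qquad E_0=0 .$$
The averages over $0\le r<T$ therefore satisfy $\bar E\le\varepsilon^2/8+\bar V/4$.

TriGossip preserves the mean. So $\bar x^r$ follows gradient descent with a gradient error of mean square at most $E_r+\sigma^2/(mn)$. The descent inequality gives
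$$\bar V\le\frac{2L\Delta}T+\bar E+\frac{\sigma^2}{mn}\le\frac58\varepsilon^2+\frac{\bar V}4 .$$
Hence $\bar V\le\varepsilon^2$. ∎
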